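# The Exact Cost of Selective Inheritance under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A calibrator for a fine-tuned model can save labels by inheriting an anchor from an earlier model and repairing it only on an unknown region. For $K$ equally likely cells, $n$ labels and a region of at most $k$ cells, a recent theorem bounds the excess Brier risk of this strategy by $O((k+\sqrt K\,\ell)/n)$, where $\ell$ is a logarithmic factor. We determine the minimax risk, including its leading constant, whenever locating the region is the dominant cost. The result covers every family of candidate regions, unequal cell masses and covariate shift. The risk equals the expected size of the largest repair that label noise alone would suggest. This identity holds at every sample size up to a remainder of optimal order, and it is attained by a convex program that does not know $k$. When labels are plentiful, the risk has a closed form, a layered entropy of the family. The identity extends to log loss and absolute calibration error.

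## 1 Introduction

Fine-tuning may damage a model's calibration on only part of the input space. The model before fine-tuning then supplies an *anchor*, a probability forecast that may still be right elsewhere. Anonymous (2027) propose *selective inheritance*, which keeps the anchor where it is reliable and spends labels on the rest. Their main result (Thm. 5.1, formally Thm. E.11) concerns $K$ equally likely cells without distribution shift. The anchor is correct outside an unknown region of at most $k$ cells, taken from a family $\mathcal D$. For sufficiently many labels $n$, they bound the excess Brier risk by $C(k+\sqrt K\,\ell)/n$, with $\ell\ge\log|\mathcal D|$.

Classical model selection already improves this rate to $(k+\log|\mathcal D|)/n$ (Birgé & Massart, 2001; Tsybakov, 2003), and we do not claim that rate as new. It leaves the constant open. It also does not describe the setting that motivates inheritance, in which labels come from a source population and errors are paid on a target population. There, the cells that carry information need not be the cells that carry loss. The classical exact constants for sparse Gaussian means (Donoho et al., 1992) cover neither this mismatch nor general families of regions.

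This paper gives the exact answer in that setting.

- **A finite-sample minimax identity.** For every family, anchor, covariate shift and sample size, the root minimax risk is within an explicit remainder of a quantity that can be simulated without labels. The order of the remainder cannot be improved (Sec. 5.1).
- **An adaptive method.** One convex program attains the bound for all $k$ at once (Sec. 4).
- **A closed form under shift.** The number of candidate regions does not determine the risk (Sec. 2). With enough labels per cell, a layered entropy does (Sec. 5.2).
- **Other losses.** A single rule that leaves all but $O(k)$ cells untouched attains the exact constants for Brier loss, log loss and absolute calibration error (Sec. 5.3).

Related work and all proofs are in the appendix.

## 2 Why Counting Regions Is Not Enough

Cell $j\in[K]$ has known source mass $p_j>0$ and known target mass $\pi_j$. The density ratio is $w_j=\pi_j/p_j\le W$. We observe $n$ independent pairs with $X\sim p$ and $Y\mid X=j\sim\mathrm{Bernoulli}(\eta_j)$. The target has the same label probabilities $\eta$.

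Let $\mathcal I=[1/4,3/4]$. Fix an anchor $a\in\mathcal I^K$ and a family $\mathcal D$ of subsets of $[K]$, and put
$$\mathcal D_k=\{D\in\mathcal D:|D|\le k\},\qquad \mathcal F_k=\{\eta\in\mathcal I^K:\ \eta=a\text{ outside some }D\in\mathcal D_k\}.$$
Throughout, $k\ge1$ and $\mathcal D_k$ is nonempty. The target excess Brier loss and its minimax value are
$$\mathcal E_\eta(q)=\|q-\eta\|_\pi^2=\sum_j\pi_j(q_j-\eta_j)^2,\qquad R_k=\inf_{\hat q}\sup_{\eta\in\mathcal F_k}\mathbb E\,\mathcal E_\eta(\hat q).$$
The infimum includes randomized predictors. The model of Anonymous (2027) is the case $p_j=\pi_j=1/K$.

Consider $K=2J$ cells, with $J$ a perfect square, $p$ uniform and $a\equiv1/2$. Let $J$ *heavy* cells have density ratio $w_+$ and $J$ *light* cells have ratio $w_-$, where $w_+>w_->0$ are fixed and sum to $2$.

**Proposition 2.1 (Equal counts, different risks).** *Let each region consist of one heavy and one light cell. Suppose $J\to\infty$ and $n/(J\log J)\to\infty$. Then $2nR_2/\log J$ converges to*

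1. *$w_+$, if $\mathcal D$ consists of $J$ disjoint pairs;*
2. *$(w_++w_-)/2$, if $\mathcal D$ consists of all pairs formed from $\sqrt J$ heavy and $\sqrt J$ light cells;*
3. *$w_-$, if $\mathcal D$ consists of all pairs containing one fixed heavy cell.*

**Interpretation.** Each family has $J$ regions, and all regions have the same source and target masses. The risks differ because the regions overlap differently on the cells that matter most to the target. An exact formula must record these overlaps.

## 3 Spurious Repair and Layered Entropy

**Spurious repair.** Put $m_j=\lceil np_j\rceil$. Draw independent $B_j\sim\mathrm{Binomial}(m_j,a_j)$ and let $Z_j=\mathrm{proj}_{\mathcal I}(B_j/m_j)$. Thus $Z$ is a cellwise refit in a world where the anchor is entirely correct. Define
$$\Gamma_k=\mathbb E\max_{D\in\mathcal D_k}\sum_{j\in D}\pi_j(Z_j-a_j)^2 .$$
The remainder in our bounds is $r_k$, where
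$$v_j=\frac{\pi_j}{m_j},\qquad v=\max_jv_j\le\frac Wn,\qquad r_k=\sqrt{vk\,\log\Big(e+\frac{\Gamma_k}{vk}\Big)}.$$
Up to a constant, $vk$ bounds the cost of repairing a known region.

**Layered entropy.** Give cell $j$ the price $\omega_j=2w_ja_j(1-a_j)$. With $\mathrm{Ent}$ denoting Shannon entropy in nats, define
$$\Lambda_k=\max_{\mu}\int_0^\infty \mathrm{Ent}\big(D\cap\{j:\omega_j>t\}\big)\,dt ,$$
where $D\sim\mu$ and $\mu$ ranges over distributions on $\mathcal D_k$.

**Regular losses.** Call $\phi$ *regular* if $\phi(x,y)=|x-y|^\alpha\psi(x,y)$, with $1\le\alpha\le2$ and $\psi$ continuous and positive on $\mathcal I^2$. For $q\in\mathcal I^K$ put $\mathcal E^\phi_\eta(q)=\sum_j\pi_j\phi(\eta_j,q_j)$. Let $R_k^\phi$ be the minimax risk over $\mathcal F_k$ among $\mathcal I^K$-valued predictors, and set
$$\Gamma^\phi_k=\mathbb E\max_{D\in\mathcal D_k}\sum_{j\in D}\pi_j\phi(Z_j,a_j),\qquad \kappa_\phi=k\max_j\pi_jm_j^{-\alpha/2}.$$

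## 4 Method

**Overview.** The predictor averages candidate repairs, with weights chosen by penalized least squares.

**Step 1: Equalize the cell counts.** In cell $j$, keep the first $m_j$ labels. If there are fewer, complete them to $m_j$ with independent $\mathrm{Bernoulli}(a_j)$ draws. Let $\tilde Y_j$ be their mean, projected onto $\mathcal I$. Put $c_j=\pi_j(\tilde Y_j-a_j)^2$.

**Step 2: Price the region sizes.** Set $\tau_0=0$. For $s\ge1$ with $\mathcal D_s$ nonempty, set $\tau_s=(\sqrt{\Gamma_s}+2r_s)^2$. No labels are used here.

**Step 3: Average the repairs.** For a distribution $\mu$ on $\mathcal D$, write $\lambda_j=\mu\{D:j\in D\}$. Choose $\mu$ to minimize the convex function
$$\sum_jc_j(1-\lambda_j)^2+2\sum_{D}\mu(D)\,\tau_{|D|},\tag{4.1}$$
and return $\hat q_j=a_j+\lambda_j(\tilde Y_j-a_j)$.

**Shortlist variant.** This variant takes $k$, a finite set $\mathcal L$ of regular losses, and $\varepsilon,\delta\in(0,1)$.

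1. Run Step 1 on the first $\lfloor(1-\delta)n\rfloor$ observations, with the same $m_j$.
2. For each $\phi\in\mathcal L$, minimize (4.1) over distributions on $\mathcal D_k$, with zero penalties and $c_j=\pi_j\phi(\tilde Y_j,a_j)$. Let $T$ contain the cells with $\lambda_j>\varepsilon$ for at least one $\phi$.
3. On $T$, predict the projected cell mean of the remaining observations, or $1/2$ if the cell has none. Outside $T$, keep the anchor.

Call the result $\hat q_{\rm sl}$. Since $\sum_j\lambda_j\le k$, we have $|T|\le|\mathcal L|k/\varepsilon$.

## 5 Theoretical Results

We first identify the minimax Brier risk (Sec. 5.1), then evaluate it (Sec. 5.2), and then change the loss (Sec. 5.3).

### 5.1 What does an unknown repair region cost?

**Theorem 5.1 (Minimax risk of selective inheritance).** *For all $K,n,p,\pi,a,\mathcal D$, the predictor $\hat q$ of Sec. 4 satisfies, simultaneously for all $k$,*
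$$\sqrt{\Gamma_k}-21\,r_k\ \le\ \sqrt{R_k}\ \le\ \sup_{\eta\in\mathcal F_k}\sqrt{\mathbb E\,\mathcal E_\eta(\hat q)}\ \le\ \sqrt{\Gamma_k}+6\,r_k .$$
*In particular, along any sequence of models with $\Gamma_k/(vk)\to\infty$, we have $R_k=(1+o(1))\Gamma_k$, and $\hat q$ is asymptotically minimax.*

The lower bound uses the largest spurious repair, slightly shrunk, as a prior. An overlap inequality shows that the labels reveal almost none of this repair, whatever the family (App. D).

**Interpretation.** A real defect of the anchor can stay hidden up to the size of the defects that noise invents, and no further. No Gaussian approximation is involved, so the number of labels per cell may grow arbitrarily slowly.

Lem. B.2 gives $\Gamma_k\le v(k\log4+\log|\mathcal D_k|)$, and $r_k^2\le vk+\Gamma_k$. Hence the risk of $\hat q$ is always $O(W(k+\log|\mathcal D_k|)/n)$. With $W=1$, this implies the risk bound of Anonymous (2027).

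**Proposition 5.2 (The remainder has the right order).** *Let $K=kJ$ and $n=mK$, with $p=\pi$ uniform and $a\equiv1/2$. Split the cells into $k$ groups of size $J$, and let $\mathcal D$ contain all sets with one cell from each group. For all sufficiently large $J$ and all $k$,*
$$\liminf_{m\to\infty}\frac{\sqrt{\Gamma_k}-\sqrt{R_k}}{r_k}\ge\frac14 .$$

Thus even the logarithm in $r_k$ is necessary.

### 5.2 A closed form under covariate shift

**Theorem 5.3 (Layered entropy formula).** *Along any sequence of models with $n\min_jp_j/\log K\to\infty$ and $\Lambda_k/(Wk)\to\infty$,*
$$R_k=(1+o(1))\,\frac{\Lambda_k}{n},$$
*and $\hat q$ attains this risk.*

**Interpretation.** Describe the repair region cell by cell, from the highest price to the lowest. Each nat of the description is charged at the price of the cell where it is first needed.

For example, suppose the price is $\omega_+$ on a set $A$ and $\omega_-<\omega_+$ elsewhere. Let $N(T)$ count the regions $D\in\mathcal D_k$ with $D\cap A=T$. Then
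$$\Lambda_k=\omega_+\log\sum_{T:\,N(T)>0}N(T)^{\omega_-/\omega_+}.\tag{5.1}$$
If all prices equal $\omega$, then $\Lambda_k=\omega\log|\mathcal D_k|$. Prices also vary with the anchor, so several layers occur even without shift.

### 5.3 From Brier risk to other losses

**Theorem 5.4 (One rule for several losses).** *Fix a finite set $\mathcal L$ of regular losses and $\gamma\in(0,1)$. There are $\varepsilon,\delta,C$, depending only on $\mathcal L$ and $\gamma$, such that in every model and for every $\phi\in\mathcal L$,*
$$(1-\gamma)\Gamma_k^\phi-C\kappa_\phi\ \le\ R_k^\phi\ \le\ \sup_{\eta\in\mathcal F_k}\mathbb E\,\mathcal E_\eta^\phi(\hat q_{\rm sl})\ \le\ (1+\gamma)\Gamma^\phi_k+C\kappa_\phi .$$
*In particular, $R_k^\phi=(1+o(1))\Gamma_k^\phi$ whenever $\Gamma_k^\phi/\kappa_\phi\to\infty$.*

**Interpretation.** Excess log loss is regular with $\alpha=2$. The loss $|x-y|$ gives
$$\mathcal E^\phi_\eta(q)=\sup_{|h|\le1}\big|\mathbb E_{\rm tgt}[h(X)(Y-q(X))]\big|,$$
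the target calibration error over all bounded tests. One predictor is nearly minimax for these two criteria and for Brier loss, and it changes the anchor on only $O(k)$ cells.

## 6 Discussion

**Pricing a family before labeling.** The quantity $\Gamma_k$ depends only on the anchor, the covariate laws, the family and the label budget. Candidate families can therefore be compared by simulation before any label is collected.

**Scope and outlook.** As in the theorem we improve, the covariate laws are known and probabilities lie in $[1/4,3/4]$. When $\Gamma_k=O(vk)$, we obtain the upper bound $O(vk)$ but no exact constant. Very uneven shifts can fall in this regime. We bound risk only, and do not supply the observable certificate or the source-Brier screen of Anonymous (2027). Solving (4.1) and evaluating its penalties may be expensive for families over which optimization is hard.

## A Related Work

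**Minimax sparse estimation.** Model selection and local entropy give rates for general structured classes, up to constant factors (Yang & Barron, 1999; Birgé & Massart, 2001; Belitser & Nurushev, 2019; Prasadan & Neykov, 2025). For Gaussian means with all $k$-subsets allowed and $k/K\to0$, the minimax risk is $(2+o(1))\sigma^2k\log(K/k)$ (Donoho et al., 1992). Abramovich et al. (2006) treat adaptation and other power losses. The second-order term is also known (Johnstone, 1994; Guo et al., 2022, Thm. 6), and Prop. 5.2 carries their hard-thresholding calculation over to binary labels. Bhadra & Polson (2026) obtain a sharp constant with unequal variances under a precision-weighted loss, which corresponds to equal prices here. To our knowledge, the published literature gives no exact constant for arbitrary families with unequal prices, and no finite-sample identity such as Thm. 5.1.

**Averaging and screening.** Program (4.1) has the form of least squares model averaging (Hansen, 2007), with a different penalty. Analysis through first-order optimality is standard in aggregation (e.g., Bellec, 2018). Screening and refitting on separate samples is also classical (e.g., Wasserman & Roeder, 2009).

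**Planting and random weights.** Lem. D.1 builds on the Bayesian proof by Mossel et al. (2022) of the spread lemma of Alweiss et al. (2021), which compares a planted set with a posterior draw. Lee et al. (2025) use that approach to locate minimax recovery thresholds for arbitrary planted families up to constant factors. Barvinok & Samorodnitsky (2007) show that, for identically distributed logistic weights, the expected maximum weight in a family of $k$-sets is asymptotic to $\log|\mathcal D|$ when $\log|\mathcal D|/k\to\infty$. Lem. E.1 adapts their coordinate induction to unequal scales. Weighted entropies of the form $\Lambda_k$, and the power sum (5.1), appear in the dimension theory of self-affine sets (McMullen, 1984; Kenyon & Peres, 1996).

## B Notation and Basic Estimates

Write $\mathrm{kl}$ for the Bernoulli relative entropy, and put
$$u_j=\sqrt{m_j}\,|Z_j-a_j|,\qquad H_j=m_j\,\mathrm{kl}(Z_j\|a_j).$$
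Then $\pi_j(Z_j-a_j)^2=v_ju_j^2$. We use the bounds
$$2u_j^2\le H_j\le\tfrac{16}3u_j^2,\qquad \mathbb P(H_j\ge h)\le2e^{-h}\quad(h\ge0).\tag{B.1}$$
The first pair follows from Pinsker's inequality and $\mathrm{kl}(z\|a)\le(z-a)^2/(a(1-a))$. The tail bound is Chernoff's, since projection onto $\mathcal I$ moves $B_j/m_j$ toward $a_j$.

**Lemma B.1 (Equalized means).** *Let $0\le\delta<1$, and run Step 1 on the first $n_0=\lfloor(1-\delta)n\rfloor$ observations.*

1. *On the cells where $\eta_j=a_j$, the $\tilde Y_j$ have the same joint law as the $Z_j$.*
2. *On every cell, $|\tilde Y_j-\eta_j|\le\delta|\eta_j-a_j|+\rho_j$ for some $\rho_j\ge0$ with $\mathbb E\rho_j^2\le4/m_j$.*

*Proof.* Given the covariates, all labels used in the cells of part 1 are independent $\mathrm{Bernoulli}(a_j)$ variables. This proves part 1.

Let $N_j$ be the count of cell $j$. Before projection, the error of the mean is
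$$\xi_j+(a_j-\eta_j)\frac{(m_j-N_j)_+}{m_j},$$
where $\xi_j$ is centered given the covariates and $\mathbb E\xi_j^2\le1/(4m_j)$. Projection does not increase the error. We have $m_j-n_0p_j\le\delta m_j+2$ and $|a_j-\eta_j|\le1/2$. So we may take
$$\rho_j=|\xi_j|+\frac{2+|N_j-n_0p_j|}{2m_j}.$$
Since $\mathrm{Var}\,N_j\le m_j$, its $L^2$ norm is at most $2/\sqrt{m_j}$. □

**Lemma B.2 (Entropy bound).** *If $T\subseteq[K]$ is a function of $Z$ with $|T|\le k$, and $0<\varepsilon<1$, then*
$$(1-\varepsilon)\,\mathbb E\sum_{j\in T}H_j\le\mathrm{Ent}(T)+k\log(2/\varepsilon).$$
*Consequently $\Gamma_k\le v(k\log4+\log|\mathcal D_k|)$.*

*Proof.* Integrating the tail in (B.1) gives $\mathbb Ee^{(1-\varepsilon)H_j}\le2/\varepsilon$. Let $\mu$ be the law of $T$. By independence,
$$\mathbb E\Big[\mu(T)e^{(1-\varepsilon)\sum_{j\in T}H_j}\Big]\le\sum_A\mu(A)\,\mathbb Ee^{(1-\varepsilon)\sum_{j\in A}H_j}\le(2/\varepsilon)^k .$$
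Take logarithms and apply Jensen's inequality. For the last claim, let $T$ be the maximizer in $\Gamma_k$, take $\varepsilon=1/2$, and use $u_j^2\le H_j/2$. □

## C Adaptive Upper Bound

### C.1 A Deterministic Comparison (Lem. C.1 and Proof)

Write $c(A)=\sum_{j\in A}c_j$.

**Lemma C.1.** *For any $c_j\ge0$ and any penalties, a minimizer of (4.1) satisfies, for every $D$ in the family,*
$$\sum_{j\in D}c_j(1-\lambda_j)^2+\sum_{j\notin D}c_j\lambda_j^2\le\tau_{|D|}+\max_{D'}\big\{c(D'\setminus D)-\tau_{|D'|}\big\}.$$

*Proof.* The derivative of (4.1) from $\mu$ toward the point mass at $D$ is nonnegative. This says that
$$\sum_{j\in D}c_j(1-\lambda_j)^2\le\sum_{j\notin D}c_j\lambda_j(1-\lambda_j)+\tau_{|D|}-\sum_{D'}\mu(D')\tau_{|D'|}.$$
Add $\sum_{j\notin D}c_j\lambda_j^2$ to both sides, and use $\sum_{j\notin D}c_j\lambda_j=\sum_{D'}\mu(D')c(D'\setminus D)$. □

### C.2 Risk of the Averaged Repair (Proof of Thm. 5.1, Upper Bound)

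We use Thm. 6.7 of Boucheron et al. (2013). Let $M$ be a function of independent variables, and let $M^{(i)}$ be its infimum over the $i$th variable. If $\sum_i(M-M^{(i)})^2\le v$ almost surely, then $\mathbb P(M>\mathbb EM+t)\le e^{-t^2/(2v)}$ for $t>0$.

**Concentration.** Put $U_j=\sqrt{\pi_j}|Z_j-a_j|$ and $M_s=\max_{D\in\mathcal D_s}(\sum_{j\in D}U_j^2)^{1/2}$. Regard $M_s$ as a function of the Bernoulli variables that make up the $B_j$.

If $M_s>0$, choose a nonnegative unit vector $y$, supported on a maximizing region, with $\langle y,U\rangle=M_s$. Changing one of the $m_j$ variables of cell $j$ lowers $M_s$ by at most $y_j\sqrt{\pi_j}/m_j$. The squared decreases therefore sum to at most $\sum_jy_j^2v_j\le v$. If $M_s=0$, no decrease is possible.

Let $\beta_s=r_s^2/(vs)\ge1$. Since $\mathbb EM_s\le\sqrt{\Gamma_s}$,
$$\mathbb P(M_s>\sqrt{\tau_s}+t)\le e^{-2s\beta_s}e^{-t^2/(2v)}.$$
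Both $\Gamma_s$ and $r_s^2$ are at most $vse^{\beta_s}$, so $\sqrt{\tau_s}\le3\sqrt{vs}\,e^{\beta_s/2}$. Integrating the tail against $2(\sqrt{\tau_s}+t)\,dt$ gives
$$\mathbb E(M_s^2-\tau_s)_+\le e^{-2s\beta_s}\big(3\sqrt{v\tau_s}+2v\big)\le11\,v\,s\,e^{1/2-2s}.$$
These bounds sum over $s\ge1$ to less than $4v$.

**Conclusion.** Let $\eta=a$ outside $D\in\mathcal D_k$. Let $q^D$ equal $\tilde Y$ on $D$ and $a$ elsewhere. The left side of Lem. C.1 is $\|\hat q-q^D\|_\pi^2$.

By Lem. B.1 with $\delta=0$, we may couple $Z$ so that $Z_j=\tilde Y_j$ for $j\notin D$. Then $c(D'\setminus D)\le M_{|D'|}^2$ for every nonempty $D'\in\mathcal D$, and an empty $D'$ contributes zero to the maximum. The sequence $\tau_s$ is nondecreasing, because $\Gamma_s$ is nondecreasing and $s\log(e+x/s)$ increases in both $s$ and $x$. Hence
$$\mathbb E\|\hat q-q^D\|_\pi^2\le\tau_k+4v.$$
Lem. B.1 also gives $\mathbb E\|q^D-\eta\|_\pi^2\le4vk$. By Minkowski's inequality and $r_k\ge\sqrt{vk}$,
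$$\sqrt{\mathbb E\,\mathcal E_\eta(\hat q)}\le\sqrt{\Gamma_k}+2r_k+2\sqrt v+2\sqrt{vk}\le\sqrt{\Gamma_k}+6r_k.\qquad\square$$

## D Matching Lower Bound

### D.1 A Repair That the Labels Do Not Reveal (Lem. D.1 and Proof)

**The prior.** Fix $t\in(0,1)$ and any map $Z\mapsto D(Z)\in\mathcal D_k$. Define
$$b_j=8\sqrt{\log(e+u_j^2)},\qquad x_j=\big((1-t)u_j-b_j\big)_+,\qquad \zeta_j=a_j+\mathrm{sign}(Z_j-a_j)\frac{x_j}{\sqrt{m_j}}.$$
The value $\zeta_j$ depends only on $Z_j$ and lies between $a_j$ and $Z_j$. Set $\eta=\zeta$ on $D(Z)$ and $\eta=a$ elsewhere. Then $\eta\in\mathcal F_k$, and it differs from $a$ exactly on
$$S=S(Z)=\{j\in D(Z):x_j>0\}.$$

Draw the sample $\mathcal O=(X_i,Y_i)_{i\le n}$ from $\eta$. Let $Z'$ be a draw from the posterior of $Z$, independent of $Z$ given $\mathcal O$. Define $S'$ and $\eta'$ from $Z'$. The triples $(Z,Z',\mathcal O)$ and $(Z',Z,\mathcal O)$ have the same law.

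**Lemma D.1 (Overlap inequality).** $\displaystyle\mathbb E\sum_{j\in S\cap S'}u_j^2\le3k/t$.

*Proof.* **Step 1: an inequality for likelihood ratios.** For a possible value $z_j$ of $Z_j$, let $L_j(z_j)$ be the likelihood ratio of the labels in cell $j$ under $\zeta_j(z_j)$ against $a_j$. Let $P$ be the law of $Z$. The posterior probability of $z$ is
$$\frac{P(z)\prod_{j\in S(z)}L_j(z_j)}{\bar L},\qquad \bar L=\sum_zP(z)\prod_{j\in S(z)}L_j(z_j).$$
Here $\bar L$ is the density of the marginal law of $\mathcal O$ with respect to its law under $\eta=a$. So $\mathbb E\log\bar L$ is a relative entropy and is nonnegative.

Put $f_j(Z_j)=e^{H_j}/(1+H_j)^2$. Splitting according to $\lfloor H_j\rfloor$ and using (B.1),
$$\mathbb Ef_j(Z_j)\le2e\sum_{i\ge0}(1+i)^{-2}<9.$$
Let $Q=\sum_{j\in S\cap S'}\log\big(f_j(Z_j')/L_j(Z_j')\big)$. Jensen's inequality over $Z'$, given $(Z,\mathcal O)$, yields
$$\mathbb EQ\le\mathbb E\log\sum_zP(z)\prod_{j\in S(z)\cap S}f_j(z_j)\prod_{j\in S(z)\setminus S}L_j(z_j)\ -\ \mathbb E\log\bar L .$$
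Given $Z$ and the covariates, the labels outside $S$ are independent and follow the anchor. For fixed $z$, the last product therefore has conditional mean one given $Z$. Apply Jensen's inequality again, and then use that $P$ is a product measure:
$$\mathbb EQ\le\mathbb E\log\sum_zP(z)\prod_{j\in S}\big(1+f_j(z_j)\big)\le k\log10 .$$
Exchanging $Z$ and $Z'$ gives
$$\mathbb E\sum_{j\in S\cap S'}\Delta_j\le k\log10,\qquad \Delta_j=H_j-2\log(1+H_j)-\log L_j(Z_j).\tag{D.1}$$

**Step 2: one cell.** Condition on $Z$ and fix $j\in S$. Drop the index $j$, and note that $8\le b<u\le\sqrt m$. By convexity of $\mathrm{kl}(\cdot\|a)$,
$$\mathbb E[\log L\mid Z]=np\,\mathrm{kl}(\zeta\|a)\le(x/u)H=H-(t+b/u)H\le H-2tu^2-2bu .$$
Also $2\log(1+H)\le2\sqrt H\le bu$, by (B.1). With $\xi=\log L-\mathbb E[\log L\mid Z]$, it follows that
$$\Delta\ge2tu^2-(\xi-bu)_+.\tag{D.2}$$

The variable $\log L$ is a sum of $n$ independent terms. Each vanishes unless its observation falls in the cell, and has absolute value at most $4|\zeta-a|\le4u/\sqrt m$. Thus $\xi$ has variance at most $16u^2$, and its centered summands are bounded by $8u/\sqrt m$.

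Take $\theta=b/(32u)$, so that $8\theta u/\sqrt m\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we get $\mathbb E[e^{\theta\xi}\mid Z]\le e^{16\theta^2u^2}$. Therefore
$$\mathbb E[(\xi-bu)_+\mid Z]\le\theta^{-1}e^{-\theta bu+16\theta^2u^2}=\frac{32u}b\,e^{-b^2/64}\le\frac{4u}{e+u^2}<2 .$$

Sum (D.2) over $S\cap S'$, and bound the sum of the positive parts by their sum over $S$. With (D.1), this gives
$$2t\,\mathbb E\sum_{j\in S\cap S'}u_j^2\le k(\log10+2)\le6k.\qquad\square$$

### D.2 Bayes Risk (Proof of Thm. 5.1, Lower Bound)

We may assume $\sqrt{\Gamma_k}>21r_k$. Take $t=r_k/\sqrt{\Gamma_k}$, and let $D(Z)$ maximize $\sum_{j\in D}v_ju_j^2$ over $\mathcal D_k$.

The Bayes risk under squared loss equals $\frac12\mathbb E\|\eta-\eta'\|_\pi^2$. Keep only the cells in $S\triangle S'$, and use symmetry and Lem. D.1:
$$R_k\ge\mathbb E\sum_{j\in S\setminus S'}v_jx_j^2\ge\mathbb E\sum_{j\in D(Z)}v_jx_j^2-\frac{3vk}t .$$

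Concavity and $v_j\le v$ give $v_j\log(e+u_j^2)\le v\log(e+v_ju_j^2/v)$. Pad the sum over $D(Z)$ to $k$ terms with terms $v\log(e+0)$, and apply Jensen's inequality. This shows that
$$\mathbb E\sum_{j\in D(Z)}v_jb_j^2\le64r_k^2.$$
Since $(1-t)u_j\le x_j+b_j$, Minkowski's inequality yields
$$\Big(\mathbb E\sum_{j\in D(Z)}v_jx_j^2\Big)^{1/2}\ge(1-t)\sqrt{\Gamma_k}-8r_k=\sqrt{\Gamma_k}-9r_k .$$
Finally, $vk\le r_k^2$ gives $3vk/t\le3r_k\sqrt{\Gamma_k}$. Hence
$$R_k\ge\Gamma_k-21r_k\sqrt{\Gamma_k}\ge(\sqrt{\Gamma_k}-21r_k)^2.$$
The asymptotic claim follows because $r_k^2/\Gamma_k\to0$ when $\Gamma_k/(vk)\to\infty$. □

### D.3 Sharpness of the Remainder (Proof of Prop. 5.2)

Let $\nu=\sqrt{2\log J}$. Let $g,g_1,g_2,\dots$ be independent standard normal variables with distribution function $\Phi$. By the central limit theorem and the uniform tails in (B.1),
$$4n\Gamma_k/k\to\mathbb E\max_{j\le J}g_j^2\qquad(m\to\infty).$$
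The square root of this limit is $\nu+o(1)$ as $J\to\infty$. Since $v=1/n$, the limit of $\sqrt{4n/k}\,r_k$ is $(1+o(1))\sqrt{8\log\nu}$.

Put $y_j=2\sqrt m(\tilde Y_j-\frac12)$ and $\theta_j=2\sqrt m(\eta_j-\frac12)$. Predict $\tilde Y_j$ if $|y_j|>\nu+1$, and $1/2$ otherwise. We bound the contribution of one group to $4n$ times the risk, as $m\to\infty$ with $J$ large.

The cells outside the repair region contribute at most $J\,\mathbb E[g^2\mathbf 1\{|g|>\nu+1\}]\le1$ in the limit. For the remaining cell, Lem. B.1 gives $\mathbb E(y-\theta)^2\le16$. That cell therefore contributes at most $16+\theta^2\,\mathbb P(|y|\le\nu+1)$.

If $|\theta|\ge2(\nu+1)$, the second term is at most $64$ by Chebyshev's inequality. On $|\theta|\le2(\nu+1)$, the variable $y-\theta$ is asymptotically standard normal, uniformly in $\theta$. This follows from the Berry–Esseen theorem given the cell count, whose ratio to $m$ tends to one in probability. With $d=\nu+1-|\theta|$, the second term is then at most $(\nu+1-d)^2\Phi(d)+o(1)$.

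For large $\nu$ we have
$$(\nu+1-d)\sqrt{\Phi(d)}\le\nu+1-\sqrt{\log\nu}.$$
This is clear if $d\ge\sqrt{\log\nu}$. Otherwise the normal tail asymptotics give $\sqrt{\Phi(d)}\le1-\nu^{-2/3}$, and $-d\sqrt{\Phi(d)}\le1$ always holds. The left side is then at most $\nu+2-\nu^{1/3}$.

Summing over the $k$ groups gives $\limsup_m\sqrt{4nR_k/k}\le\nu+2-\sqrt{\log\nu}$ for large $J$. The limit inferior in the proposition is thus at least $1/\sqrt8-o(1)$ as $J\to\infty$. □

## E Layered Entropy

### E.1 Exponential Weights (Lem. E.1 and Proof)

**Lemma E.1.** *If $E_1,\dots,E_K$ are independent exponential variables with mean one, then $\mathbb E\max_{D\in\mathcal D_k}\sum_{j\in D}\omega_jE_j\ge\Lambda_k$.*

*Proof.* Order the cells so that $\omega_1\ge\dots\ge\omega_K$. For $D\sim\mu$, put $\chi_j=\mathbf 1\{j\in D\}$. By the chain rule, the integral in the definition of $\Lambda_k$ equals
$$\sum_j\omega_j\,\mathrm{Ent}(\chi_j\mid\chi_1,\dots,\chi_{j-1}).$$
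We show by induction on $K$ that the expected maximum over the support of $\mu$ is at least this sum. The case $K=0$ is trivial.

Let $\lambda=\mathbb P(\chi_1=1)$. If $\lambda\in\{0,1\}$, delete cell 1 and apply the induction hypothesis. Otherwise let $V_1$ and $V_0$ be the expected maxima of $\sum_{j\in D\setminus\{1\}}\omega_jE_j$ over the sets in the support that contain and that avoid cell 1.

Restrict the maximum to the first kind of set when $E_1>\log(1/\lambda)$, and to the second kind otherwise. By independence, the expected maximum is at least
$$\lambda V_1+(1-\lambda)V_0+\omega_1\lambda\big(1+\log(1/\lambda)\big).$$
The last term is at least $\omega_1\mathrm{Ent}(\chi_1)$, because $(1-\lambda)\log\frac1{1-\lambda}\le\lambda$. Apply the induction hypothesis to the two conditional laws given $\chi_1$. □

### E.2 Evaluating the Spurious Repair (Proof of Thm. 5.3)

We have $\omega_j\le W/2$ and $\Lambda_k\le Wk\log(K+1)$. So $K\to\infty$ and $\min_jm_j\to\infty$. Put $G_j=u_j^2/(2a_j(1-a_j))$. Since $np_j/m_j\to1$ uniformly,
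$$n\Gamma_k=(1+o(1))V,\qquad V=\mathbb E\max_{D\in\mathcal D_k}\sum_{j\in D}\omega_jG_j .$$
It suffices to prove $V/\Lambda_k\to1$. Then $\Gamma_k/(vk)\ge n\Gamma_k/(Wk)\to\infty$, and Thm. 5.1 applies.

Fix $\varepsilon\in(0,1)$. Choose $\delta>0$ so that $\mathrm{kl}(z\|a)$ and $(z-a)^2/(2a(1-a))$ are within a factor $1+\varepsilon$ of each other whenever $a\in\mathcal I$ and $|z-a|\le\delta$.

**Upper bound.** We have $G_j\le(1+\varepsilon)H_j+m_j\mathbf 1\{|Z_j-a_j|>\delta\}$. By Hoeffding's inequality, the second terms have total expectation at most $\sum_j2m_je^{-2\delta^2m_j}$. This tends to zero because $\min_jm_j/\log K\to\infty$.

For the maximizing region $\hat D$,
$$\sum_{j\in\hat D}\omega_jH_j=\int_0^{W/2}\sum_{j\in\hat D:\,\omega_j>t}H_j\,dt .$$
Apply Lem. B.2 to $\hat D\cap\{j:\omega_j>t\}$ for each $t$. This gives
$$V\le\frac{1+\varepsilon}{1-\varepsilon}\big(\Lambda_k+Wk\log(2/\varepsilon)\big)+o(W).$$

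**Lower bound.** We claim that, far enough along the sequence,
$$\mathbb P(G_j\ge h)\ge e^{-(1+2\varepsilon)h-C_\varepsilon}\qquad\text{for all }j\text{ and }0\le h\le\log K,\tag{E.1}$$
where $C_\varepsilon\ge0$ depends only on $\varepsilon$.

Drop the index $j$, and assume $a\le1/2$ by symmetry. Put
$$z=a+\frac{\sqrt{2a(1-a)h}+1}{\sqrt m},$$
so that $z-a\to0$ uniformly. Under $\mathrm{Binomial}(m,z)$, the event $|B-mz|\le\sqrt m$ has probability at least $3/4$ by Chebyshev's inequality. On this event $B/m\in\mathcal I$ and $G\ge h$. Also on this event, the log likelihood ratio of $z$ against $a$ is
$$m\,\mathrm{kl}(z\|a)+(B-mz)\log\frac{z(1-a)}{a(1-z)}\le(1+\varepsilon)(\sqrt h+2)^2+8(\sqrt h+1).$$
The right side is at most $(1+2\varepsilon)h$ plus a constant depending on $\varepsilon$. Changing measure proves (E.1).

By (E.1), we can couple the $G_j$ with independent exponentials so that
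$$(1+2\varepsilon)G_j\ge\min(E_j,\log K)-C_\varepsilon.$$
Since $\sum_j\mathbb E(E_j-\log K)_+=1$, Lem. E.1 gives
$$(1+2\varepsilon)V\ge\Lambda_k-W(C_\varepsilon k+1).$$
Divide both bounds by $\Lambda_k$, pass to the limit, and let $\varepsilon\to0$. □

### E.3 Two Prices (Proof of Eq. (5.1) and Prop. 2.1)

With $T=D\cap A$, the integral defining $\Lambda_k$ equals $\omega_+\mathrm{Ent}(T)+\omega_-\mathrm{Ent}(D\mid T)$. For a given law of $T$, the second term is at most $\omega_-\mathbb E\log N(T)$, with equality when $D$ is conditionally uniform. The identity
$$\max\{\mathrm{Ent}(T)+\mathbb Ef(T)\}=\log\sum_Te^{f(T)},$$
where the maximum is over laws of $T$, now gives (5.1).

In Prop. 2.1 we have $\omega_\pm=w_\pm/2$. The three families have $J$, $\sqrt J$ and $1$ possible sets $T$, with $N(T)=1$, $\sqrt J$ and $J$ respectively. Substitute in (5.1) and apply Thm. 5.3. □

## F General Losses (Proof of Thm. 5.4)

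Fix $\varepsilon\in(0,1/2)$. Constants $C$ depend only on $\mathcal L$ and $\varepsilon$. We prove the bounds with factors that tend to one as $\varepsilon\to0$, which suffices.

**Stability of the loss.** For $\phi\in\mathcal L$ and $x,y,x',y'\in\mathcal I$,
$$\phi(x,y)\le(1+\varepsilon)\phi(x',y')+C\big(|x-x'|^\alpha+|y-y'|^\alpha\big).\tag{F.1}$$
To see this, put $d=|x-x'|+|y-y'|$ and take a small $\theta>0$. If $d\le\theta|x'-y'|$, then $|x-y|\le(1+\theta)|x'-y'|$ and $d\le\theta$. The first term then suffices, by uniform continuity of $\log\psi$. Otherwise $|x-y|\le(1+1/\theta)d$, and the second term suffices.

Since $|x-y|^\alpha\le\phi(x,y)/\min\psi$, (F.1) lets us choose $\delta\in(0,1)$ such that, for all $\phi\in\mathcal L$ and $\rho\ge0$,
$$|x-x'|\le\delta|x-y|+\rho\quad\Longrightarrow\quad(1-\varepsilon)\phi(x,y)\le(1+\varepsilon)\phi(x',y)+C\rho^\alpha.\tag{F.2}$$

**Upper bound.** Let $\eta=a$ outside $D\in\mathcal D_k$. The loss of $\hat q_{\rm sl}$ vanishes outside $D\cup T$. Lem. C.1 with zero penalties gives
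$$(1-\varepsilon)^2\sum_{j\in D\setminus T}\pi_j\phi(\tilde Y_j,a_j)\le\max_{D'\in\mathcal D_k}\sum_{j\in D'\setminus D}\pi_j\phi(\tilde Y_j,a_j).$$
By Lem. B.1(1), the right side has expectation at most $\Gamma_k^\phi$. Apply (F.2) with $(x,x',y)=(\eta_j,\tilde Y_j,a_j)$, using Lem. B.1(2). The expected loss on $D\setminus T$ is then at most
$$\frac{1+\varepsilon}{(1-\varepsilon)^{3}}\,\Gamma_k^\phi+C\kappa_\phi.$$

The second sample has $n_1\ge\delta n$ observations and is independent of $T$. With $N\sim\mathrm{Binomial}(n_1,p_j)$, the mean squared error of its estimate in cell $j$ is at most
$$\mathbb E\frac1{N+1}\le\min\Big\{1,\frac1{n_1p_j}\Big\}\le\frac2{\delta m_j}.$$
Since $\alpha\le2$ and $|T|\le|\mathcal L|k/\varepsilon$, the expected loss on $T$ is at most $C\kappa_\phi$.

**Lower bound.** Use the prior of App. D.1 with $t=\delta/2$, and let $D(Z)$ be the maximizer in $\Gamma_k^\phi$. Since $b_j\le\delta u_j/2+C$,
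$$|Z_j-\zeta_j|\le\delta|Z_j-a_j|+C/\sqrt{m_j}.$$
Then (F.2) gives
$$\mathbb E\sum_j\pi_j\phi(\eta_j,a_j)\ge\frac{1-\varepsilon}{1+\varepsilon}\,\Gamma_k^\phi-C\kappa_\phi.\tag{F.3}$$

Let $q$ be any predictor. By conditioning on its internal randomness, we may take it to be a function of $\mathcal O$. By (F.1), there is a constant $C_0$ with
$$\phi(\eta_j,a_j)\le(1+\varepsilon)\phi(\eta_j,q_j)+C_0\,\phi(a_j,q_j).$$
Let $\sigma_j=\mathbb P(j\in S\mid\mathcal O)$. Multiply the last display by $\mathbf 1\{j\in S\}$ and take posterior expectations. If $\sigma_j\le1/(1+C_0)$, then
$$C_0\sigma_j\phi(a_j,q_j)\le(1-\sigma_j)\phi(a_j,q_j)=\mathbb E[\phi(\eta_j,q_j)\mathbf 1\{j\notin S\}\mid\mathcal O].$$
For these cells we conclude that
$$\mathbb E[\phi(\eta_j,a_j)\mid\mathcal O]\le(1+\varepsilon)\,\mathbb E[\phi(\eta_j,q_j)\mid\mathcal O].$$

On the other cells, $1<(1+C_0)\sigma_j$. Their contribution to the left side of (F.3) is therefore at most
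$$(1+C_0)\,\mathbb E\sum_{j\in S\cap S'}\pi_j\phi(\eta_j,a_j)\le\frac{C\kappa_\phi}k\,\mathbb E\sum_{j\in S\cap S'}u_j^2\le C\kappa_\phi .$$
Here we used $x_j^\alpha\le u_j^\alpha\le u_j^2$ on $S$, and then Lem. D.1.

Combining the two cases with (F.3), the Bayes risk of every predictor is at least
$$\frac{1-\varepsilon}{(1+\varepsilon)^{2}}\,\Gamma_k^\phi-C\kappa_\phi.\qquad\square$$
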